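\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}
\title{Sharp mixing criteria for doubly monotone\\ Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stationary real Markov chains that are stochastically monotone in both directions of time, that is, whose copula $C$ is concave in each variable. No density, minorization or symmetry is assumed. We prove that $s_n/6\le\beta_n\le Ks_n\log^2(e^2/s_n)$, where $s_n$ is Spearman's correlation at lag $n$ and $K$ is absolute. The exponent $2$ is optimal over the class. For these chains, ergodicity implies $\beta$-mixing. Geometric ergodicity is equivalent to $\rho$-mixing, and holds exactly when $C(u,u)<u$ on $(0,1)$ and both tail dependence coefficients, taken as upper limits, are less than $1$. The polynomial rates of $\beta_n$ and $s_n$ coincide. The method extends to $\mathbb R^d$ for invariant laws with a positive $C^1$ density, finite variance and finite Fisher information. There, Wasserstein contraction in both directions of time implies geometric ergodicity in total variation. We give applications to mixtures, extreme value copulas, Archimedean copulas with completely monotone generators, and the slice sampler.
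\end{abstract}

\section{Introduction}
Limit theorems for a copula-based time series depend on its mixing rate, while the model specifies only the one-step copula. The question behind this paper is how to read the rate from the copula. Chen, Wu and Yi (2009) \cite{CWY} proved geometric ergodicity for the Clayton, Gumbel and Student families by drift arguments, and Beare (2010, 2012) \cite{B10,B12} gave sufficient conditions for wider classes. Longla and Peligrad (2012) \cite{LP} treated mixtures of symmetric copulas. Longla (2013) \cite{L}, our starting point, derived $\rho$-mixing from a lower bound $c(x,y)\ge\varepsilon_1(x)+\varepsilon_2(y)$ on the density of the absolutely continuous part. He also studied Metropolis-Hastings chains and mixtures without symmetry.

In this literature, convergence in total variation is obtained from an assumption on the density or from an irreducibility assumption. We show that monotonicity in both directions of time produces the required density by itself. This leads to necessary and sufficient conditions on a convex class which contains all extreme value copulas, all Archimedean copulas with a completely monotone generator, and the copulas of all reversible stochastically monotone chains.

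\subsection{Definitions}
\subsubsection{Doubly monotone copulas}
Let $I=[0,1]$. A copula $C$ is the distribution function of a pair of random variables that are uniform on $I$ (see Nelsen (2006) \cite{N}). Put $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$. We write $C_{,i}$ for partial derivatives and $|A|$ for the Lebesgue measure of a set. The scalar product and norm of $L^2$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$, and $L^2_0$ is the subspace of centered functions. The letter $K$ denotes absolute constants that may change from line to line. Any dependence is shown by a subscript.

We call $C$ \emph{doubly monotone} if it is concave in each variable separately. Such copulas are also called conditionally increasing.

\subsubsection{Copulas and Markov operators}
A copula generates a stationary Markov chain $(U_n)$ with uniform marginals. Let $Pf(u)=\mathbb E(f(U_1)\mid U_0=u)$. The adjoint $P^*$ is the operator of the reversed chain. We denote by $C_n$ the copula of $(U_0,U_n)$, by $c_n$ the density of its absolutely continuous part, and we put $w_n=C_n-\Pi$.

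Let $\mathcal K$ be the cone of bounded nondecreasing functions in $L^2_0(I)$. Its elements are integrals of the functions $v-\mathbf 1_{[0,v]}$ against finite positive measures, and $P\mathbf 1_{[0,v]}=C_{,1}(\cdot,v)$. So $C$ is doubly monotone if and only if $P$ and $P^*$ both map $\mathcal K$ into itself. In that case every $C_n$ is doubly monotone. For $f,g\in\mathcal K$, Hoeffding's formula reads
\begin{equation}\label{hoeff}
\langle f,P^ng\rangle=\iint w_n(u,v)\,df(u)\,dg(v),\qquad
\langle f,g\rangle=\iint (M-\Pi)\,df\,dg .
\end{equation}

Uniform marginals are no restriction. Let $(X_n)$ be a stationary real chain with marginal distribution function $F$ and stochastically monotone forward and backward kernels. With independent uniform variables $\xi_n$, put $U_n=(1-\xi_n)F(X_n-)+\xi_nF(X_n)$. This chain has a doubly monotone copula and the same mixing coefficients as $(X_n)$.

\subsubsection{Dependence coefficients}
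By the Markov property, the mixing coefficients depend only on the law of $(U_0,U_n)$. The coefficient $\beta_n$ is the total variation distance from this law to the product of its marginals, and $\rho_n$ is its maximal correlation:
$$\beta_n=\iint_{I^2}(1-c_n)^+,\qquad \rho_n=\|P^n\|_{L^2_0\to L^2_0}\le\rho_1^n.$$
The chain is $\beta$-mixing (absolutely regular) if $\beta_n\to0$, and $\rho$-mixing if $\rho_n\to0$. A chain with invariant law $\pi$ is \emph{geometrically ergodic} if the total variation distance from $P^n(x,\cdot)$ to $\pi$ is at most $a^nW(x)$ for $\pi$-almost all $x$, with $a<1$ and $W\in L^1(\pi)$. This is equivalent to exponential decay of $\beta_n$.

We shall compare these coefficients with three elementary ones:
$$s_n=12\iint_{I^2}w_n,\qquad \varepsilon_n=\max w_n,\qquad
\gamma_n(u)=\frac{C_n(u,u)-u^2}{u(1-u)}.$$
Here $s_n=\mathrm{corr}(U_0,U_n)$ is Spearman's coefficient, and $\gamma_n(u)$ is the correlation of the events $\{U_0\le u\}$ and $\{U_n\le u\}$. Put $\gamma=\sup_{0<u<1}\gamma_1(u)$. The upper limits of $\gamma_1$ at $0$ and $1$ are the tail dependence coefficients
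$$\lambda_L=\limsup_{u\to0}\frac{C(u,u)}{u},\qquad
\lambda_U=\limsup_{u\to1}\frac{1-2u+C(u,u)}{1-u}.$$

For a doubly monotone copula, $w_n$ is concave in each variable and vanishes on the boundary, so $w_n\ge0$. A nonnegative concave function on $I$ has integral at least half its maximum, and its value at $u$ is at least $\min(u,1-u)$ times its maximum. Hence
\begin{equation}\label{elem}
3\varepsilon_n\le s_n\le12\varepsilon_n,\qquad
\min(u,1-u)^2\,\varepsilon_n\le w_n(u,u)\le\varepsilon_n\le\beta_n .
\end{equation}

\subsection{Earlier work and results}
The classical total variation bounds for stochastically monotone chains, due to Lund and Tweedie (1996) \cite{LT} and Roberts and Tweedie (2000) \cite{RT}, require an atom or a minorization. Siburg and Strothmann (2021) \cite{SS} proved convergence of $C_n$ without such an assumption, in a weaker metric. Monotonicity in one direction cannot give total variation convergence. The chain $U_{n+1}=(U_n+\xi_{n+1})/2$, with independent fair bits $\xi_n$, is monotone and has $s_n=2^{-n}$ and $\gamma=1/2$. Yet $\beta_n=\rho_n=1$, because $U_0$ is a function of $U_n$.

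For doubly monotone copulas we prove the following.
\begin{enumerate}
\item Spearman's coefficient determines $\beta_n$ up to a squared logarithm, and this is optimal (Theorems \ref{Tbeta} and \ref{Tsharp}). For polynomial rates along a fixed chain there is no logarithmic loss (Theorem \ref{Tpoly}).
\item The chain is $\beta$-mixing if and only if $C(u,u)<u$ on $(0,1)$ (Theorem \ref{Terg}).
\item It is geometrically ergodic, or equivalently $\rho$-mixing, if and only if in addition $\lambda_L<1$ and $\lambda_U<1$. The geometric rate lies between $\gamma$ and $2\sqrt\gamma/(1+\gamma)$ (Theorem \ref{Tgeo}).
\end{enumerate}
The equivalence of geometric ergodicity and $\rho$-mixing is known for irreducible reversible chains (Roberts and Rosenthal (1997) \cite{RR97}), and fails in general (Kontoyiannis and Meyn (2012) \cite{KM}). Here it needs no symmetry.

Theorem \ref{Td} treats chains on $\mathbb R^d$ whose invariant law has a positive $C^1$ density, finite variance and finite Fisher information. A reversible Wasserstein contraction is known to have a spectral gap (see Ollivier (2009) \cite{Ol}), but the passage to total variation, as in Madras and Sezer (2010) \cite{MS}, uses regularity of a transition density. For these invariant laws we need no such assumption.

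Our main tool is a weak $L^1$ estimate for singular integrals, which positivity turns into an $L^1$ estimate. This idea comes from geometric measure theory: it underlies the constancy lemma of Allard (1986) \cite{Al} and the work of De Philippis and Rindler (2016) \cite{DR}.

Section 2 contains the bound on $\beta_1$, and Section 3 the mixing criteria and rates. Section 4 deals with chains on $\mathbb R^d$, and Section 5 with mixtures and examples.

\section{Total variation and rank correlation}
\subsection{A new bound on $\beta_1$}
Let $\Lambda(t)=t\log^2(e^2/t)$ and $\Lambda(0)=0$. This function is increasing on $I$.

\begin{theorem}\label{Tbeta}
There is an absolute constant $K$ such that, for every doubly monotone copula and every $n\ge1$,
$$s_n/6\le\beta_n\le K\Lambda(\varepsilon_n)\le K\Lambda(s_n).$$
\end{theorem}

We use two classical facts (see Grafakos (2014) \cite{Gr} for the first).
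\begin{enumerate}
\item[(F1)] (H\"ormander-Mikhlin.) Let $T$ be a Fourier multiplier on $\mathbb R^N$ whose symbol satisfies $|\partial^\alpha m(\xi)|\le A|\xi|^{-|\alpha|}$ for $|\alpha|\le N$. Then $|\{|Tf|>t\}|\le K_NA\|f\|_1/t$ for $f\in L^1\cap L^2$ and $t>0$.
\item[(F2)] The standard mollifications of a finite signed measure converge almost everywhere to the density of its absolutely continuous part.
\end{enumerate}

\begin{lemma}\label{Lweak}
Let $Q=[1/2,1]^2$ and $Q'=[3/8,3/2]^2$. Let $z$ be continuous on $Q'$ and concave in each variable, with $0\le z\le\omega$. Suppose that the distribution $z_{,12}$ is a finite signed measure, and let $h$ be the density of its absolutely continuous part. Then $|Q\cap\{|h|>t\}|\le K\omega/t$ for all $t>0$.
\end{lemma}

\begin{proof}
Fix a smooth $\chi\ge0$ that equals $1$ near $Q$ and has compact support in the interior of $Q'$. For small $\delta$, the mollification $z^\delta$ is concave in each variable on a fixed neighborhood of this support, with values in $[0,\omega]$. Concavity gives $|\nabla z^\delta|\le K\omega$ on the support of $\chi$. It also gives $\Delta z^\delta\le0$, so
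$$\int\chi|\Delta z^\delta|=-\int z^\delta\Delta\chi\le K\omega .$$
By the product rule, $\|\Delta(\chi z^\delta)\|_1\le K\omega$. The multiplier $\xi_1\xi_2/|\xi|^2$ maps $\Delta(\chi z^\delta)$ to $(\chi z^\delta)_{,12}$. So (F1) gives $|Q\cap\{|z^\delta_{,12}|>t\}|\le K\omega/t$. We conclude by (F2) and Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tbeta}]
Since $C_n$ is doubly monotone, we may take $n=1$ and drop the index. The signed measure $w_{,12}$ has total mass norm $2\beta$, and $s$ is the integral of $12(u-\frac12)(v-\frac12)$ against it. Hence $s\le6\beta$. The last inequality follows from (\ref{elem}).

For the middle one, assume $\varepsilon>0$, and note that $\varepsilon\le1/4$. Put $h=c-1$, so that $\beta\le\iint\min(1,|h|)$. We bound this integral over $[0,\frac12]^2$. The argument uses only that $w$ is concave in each variable, vanishes on the boundary and is at most $\varepsilon$, and that $w_{,12}$ is a measure. It therefore applies to the other three quarters after a reflection.

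By concavity, $A(u,v)=w(u,v)/((1-u)(1-v))$ is nondecreasing in each variable. For $j,k\ge1$ put
$$t_j=\tfrac32\,2^{-j},\qquad a_{j,k}=A(t_j,t_k)\in[0,16\varepsilon],\qquad
\omega_{j,k}=a_{j,k}-a_{j+2,k+2}.$$
On $[t_{j+2},t_j]\times[t_{k+2},t_k]$, the function $z=w-a_{j+2,k+2}(1-u)(1-v)$ is concave in each variable and lies in $[0,\omega_{j,k}]$. The map $(u,v)\mapsto(2^ju,2^kv)$ sends this rectangle onto $Q'$, and sends $R_{j,k}=[2^{-j-1},2^{-j}]\times[2^{-k-1},2^{-k}]$ onto $Q$. It changes areas and mixed derivatives by reciprocal factors. So Lemma \ref{Lweak} gives
$$|R_{j,k}\cap\{|h-a_{j+2,k+2}|>t\}|\le K\omega_{j,k}/t .$$
Integrating over $\varepsilon<t<1$, we get
\begin{equation}\label{rect}
\iint_{R_{j,k}}\min(1,|h|)\le17\varepsilon|R_{j,k}|+K\omega_{j,k}\log(1/\varepsilon).
\end{equation}
Let $L=\lceil\log_2(1/\varepsilon)\rceil$. The sum of the $\omega_{j,k}$ over $1\le j,k\le L$ telescopes along diagonals. The only positive terms left are the $a_{j,k}$ with $\min(j,k)\le2$, so the sum is at most $64L\varepsilon$. The corresponding rectangles cover $[0,\frac12]^2$ except for a set of area at most $\varepsilon$. Summing (\ref{rect}) gives the bound $K\varepsilon\log^2(1/\varepsilon)$.
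\end{proof}

\begin{remark}\rm
A density appears already after one step: \emph{$M$ is the only singular doubly monotone copula.} Indeed, the second derivatives of $C$ are locally finite measures, so $\nabla C$ has locally bounded variation. By the theorem of Alberti (1993) \cite{Alb}, the singular part of the derivative of such a map has a density of rank one with respect to its variation. A symmetric matrix of rank one with nonpositive diagonal is negative semidefinite. If $c_1=0$, the absolutely continuous part of the Hessian is diagonal, hence also negative semidefinite. Then $C$ is jointly concave, so $C(u,u)\ge u$ and $C=M$.
\end{remark}

\subsection{The exponent is optimal}
\begin{theorem}\label{Tsharp}
There are $c>0$ and a sequence of symmetric doubly monotone copulas, with smooth densities between $1/2$ and $3/2$, along which $0<s_1\to0$ and $\beta_1\ge c\Lambda(s_1)$.
\end{theorem}

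One logarithm comes from the corner of the square. The other comes from the next lemma, a quantitative form of the non-inequality of Ornstein (1962) \cite{Or}. Its proof follows the lamination idea of Conti, Faraco and Maggi (2005) \cite{CFM}.

\begin{lemma}\label{Lorn}
For each integer $L\ge5$ there is $\varphi\in C_c^\infty((0,1)^2)$ with
$$|\varphi|\le1,\quad \varphi_{,11}\le2,\quad\varphi_{,22}\le2,\quad
|\varphi_{,12}|\le4^L,\quad\iint|\varphi_{,12}|\ge L/20 .$$
\end{lemma}

\begin{proof}
Take a smooth $1$-periodic function $g$ of mean $1$, with $0\le g\le4$ and $g=0$ on $[0,\frac12]$. Let $G$ be periodic with $G''=1-g$. Take $\chi\in C_c^\infty((0,1)^2)$ with $0\le\chi\le1$ and $\chi=1$ on $S=[\frac14,\frac34]^2$. Start from $\varphi_0=T_0=0$ and $p_0=1$. With $\theta_k=N_k(x+\sigma_ky)$ and $\sigma_k=\pm1$, define
\begin{align*}
\varphi_k&=\varphi_{k-1}+N_k^{-2}\chi\,p_{k-1}G(\theta_k),\\
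p_k&=p_{k-1}\bigl(1-\chi+\chi g(\theta_k)\bigr),\qquad
T_k=T_{k-1}+\sigma_k(p_{k-1}-p_k).
\end{align*}
Then $0\le p_k\le4^k$ and $|T_k|\le4^k-1$. Up to uniform errors $O(1/N_k)$, the increment $\varphi_k-\varphi_{k-1}$ is zero, its two pure second derivatives equal $p_{k-1}-p_k$, and its mixed derivative equals $T_k-T_{k-1}$. We take $N_k$ so large that these errors are at most $2^{-k}$. Then $\varphi=\varphi_L$ has the first four properties, and $|\varphi_{,12}-T_L|\le1$.

For the last property, suppose that $\int_Sp_{k-1}>1/5$, which holds for $k=1$. Let $S_k=S\cap\{p_{k-1}>0\}$. Since $|T+p|+|T-p|\ge2p$, we can choose $\sigma_k$ so that
$$\int_{S_k}|T_{k-1}+\sigma_kp_{k-1}|>1/5 .$$
Let $E_k$ be the part of $S_k$ where the fractional part of $\theta_k$ is at most $1/2$. As $N_k\to\infty$, a bounded periodic function of $\theta_k$ converges weakly to its mean. So for large $N_k$ we have
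$$\int_Sp_k>1/5,\qquad \int_{E_k}|T_{k-1}+\sigma_kp_{k-1}|>1/10 .$$
On $E_k$ we have $p_k=\dots=p_L=0$. Thus the sets $E_k$ are disjoint, and $T_L=T_{k-1}+\sigma_kp_{k-1}$ on $E_k$. It follows that $\int_S|\varphi_{,12}|\ge L/10-1/4\ge L/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsharp}]
Let $a(u)=(1-u)\log(1+4^Lu)$. This function is concave, vanishes at $0$ and $1$, and satisfies $a\le2L$ and $|a'|\le4^L$. On $J_j=[2^{-j},2^{1-j}]$, for $2\le j\le L$,
$$a\ge L/3,\qquad a''(u)\le-\frac{1-u}{(u+4^{-L})^2}\le-\frac{4^j}{32}.$$
Extend $\varphi$ from Lemma \ref{Lorn} by zero, let $\tau=(2L\,16^L)^{-1}$, and put
\begin{align*}
\Phi(u,v)&=\sum_{2\le j<k\le L}\bigl[\varphi(2^ju-1,2^kv-1)+\varphi(2^jv-1,2^ku-1)\bigr],\\
w(u,v)&=\tau\Bigl[a(u)a(v)+\frac L{200}\Phi(u,v)\Bigr].
\end{align*}
The $(L-1)(L-2)$ terms of $\Phi$ are supported inside distinct rectangles $J_j\times J_k$. On such a rectangle, $w_{,11}\le\tau4^jL(-\frac1{96}+\frac1{100})<0$. Elsewhere $w_{,11}=\tau a''(u)a(v)\le0$. Also $w$ is symmetric, vanishes on the boundary, and $|w_{,12}|\le\tau16^L(1+L/200)\le1/2$. So $\Pi+w$ is a copula of the required kind. Since $\int|a'|\le4L$,
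$$2\beta_1=\iint|w_{,12}|\ge\tau\Bigl[\frac{L^2(L-1)(L-2)}{4000}-16L^2\Bigr].$$
On the other hand $s_1\le60\tau L^2=30L\,16^{-L}$, so $\Lambda(s_1)\le K\tau L^4$. Now let $L\to\infty$.
\end{proof}

\section{Necessary and sufficient conditions for mixing}
Throughout this section $C$ is doubly monotone, except in Lemma \ref{Lrec}.

\subsection{A bound on $\rho_1$ from the diagonal}
Put $q(\lambda)=2\sqrt\lambda/(1+\lambda)$. This function increases on $I$, and $q(\lambda)<1$ for $\lambda<1$. The first lemma reduces maximal correlations to monotone functions. For contingency tables this principle is found in Schriever (1983) \cite{Sch}.

\begin{lemma}\label{Lcone}
Let $T$ be a bounded operator on $L^2_0(I)$ such that $T$ and $T^*$ map $\mathcal K$ into itself. If $\langle f,Tg\rangle\le b\|f\|_2\|g\|_2$ for all $f,g\in\mathcal K$, then $\|T\|\le b$.
\end{lemma}

\begin{proof}
Taking $f=Tg$ gives $\|Tg\|_2\le b\|g\|_2$ on $\mathcal K$, and the same holds for $T^*$. So $\|(T^*T)^ng\|_2\le b^{2n}\|g\|_2$ for all $n$. Hence $\mathcal K$ lies in the spectral subspace of $T^*T$ for $[0,b^2]$. Since the span of $\mathcal K$ is dense, this subspace is all of $L^2_0$.
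\end{proof}

The second lemma is an inequality of Cheeger type. Hoeffding's formula and the logistic change of variable were used in a similar way by Peyre (2013) \cite{Pe}, under a bound on the correlations of all pairs of events.

\begin{lemma}\label{Ldiag}
Let $f,g\in\mathcal K$ and $\lambda\in I$. If $\gamma_1(v)\le\lambda$ for $dg$-almost all $v$, then
$\langle f,Pg\rangle\le q(\lambda)\|f\|_2\|g\|_2$. Consequently $\rho_1\le q(\gamma)$.
\end{lemma}

\begin{proof}
We may assume $\lambda>0$. Suppose $\gamma_1(v)\le\lambda$. Concavity of $w_1(\cdot,v)$ gives
$$w_1(u,v)\le\lambda v(1-u)\ \text{ for }u\le v,\qquad
w_1(u,v)\le\lambda u(1-v)\ \text{ for }u\ge v.$$
Put $x=\log\frac u{1-u}$, $y=\log\frac v{1-v}$, $t=x-y$ and $\sigma(u)=\sqrt{u(1-u)}$. Then $M-\Pi=\sigma(u)\sigma(v)e^{-|t|/2}$. Since also $w_1\le M-\Pi$, we obtain, with $b=\log(1/\lambda)$,
$$\frac{w_1(u,v)}{\sigma(u)\sigma(v)}\le\min\bigl(e^{-|t|/2},\lambda e^{|t|/2}\bigr)
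\le\frac{\sqrt\lambda}{1+\lambda}\bigl(e^{-|t-b|/2}+e^{-|t+b|/2}\bigr).$$
Indeed, the right side equals $e^{-|t|/2}$ for $|t|\ge b$. For $|t|\le b$ it equals $\lambda e^{|t|/2}(1+e^{-|t|})/(1+\lambda)$, and $e^{-|t|}\ge\lambda$.

The form $[\mu,\nu]=\iint e^{-|x-y|/2}\mu(dx)\nu(dy)$ is positive semidefinite and translation invariant. Let $\mu$ and $\nu$ be the images of $\sigma\,df$ and $\sigma\,dg$ in the new variables. By (\ref{hoeff}), $[\mu,\mu]=\|f\|_2^2$, $[\nu,\nu]=\|g\|_2^2$, and
$$\langle f,Pg\rangle\le\tfrac12q(\lambda)\bigl([\mu,\nu_b]+[\mu,\nu_{-b}]\bigr),$$
where $\nu_{\pm b}$ are translates of $\nu$. The Cauchy-Schwarz inequality gives the first claim, and Lemma \ref{Lcone} gives the second.
\end{proof}

\subsection{Absolute regularity and geometric ergodicity}
\begin{theorem}\label{Terg}
For a doubly monotone copula the following are equivalent:
\begin{enumerate}
\item the chain is ergodic;
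\item $C(u,u)<u$ for all $0<u<1$;
\item the chain is $\beta$-mixing.
\end{enumerate}
\end{theorem}

\begin{proof}
It is standard that 3 implies 1. If $C(u,u)=u$, then the event $\{U_0\le u\}$ is almost surely invariant, so 1 implies 2.

Assume 2, and put $\Gamma(\delta)=\min_{\delta\le u\le1-\delta}(1-\gamma_1(u))>0$. Let $g\in\mathcal K$ have oscillation at most $1$ and $y=\|g\|_2^2>0$. Put $\delta=y/4$. Let $\tilde g$ equal $g$ on $[\delta,1-\delta]$, $g(\delta)$ to the left and $g(1-\delta)$ to the right. Then $\|g-\tilde g\|_2^2\le\delta$, so $\mathrm{Var}\,\tilde g\ge y/4$. The increments of $\tilde g$ are dominated by those of $g$. Lemma \ref{Ldiag}, applied to the centered versions of $P\tilde g$ and $\tilde g$, therefore gives
\begin{align*}
\|g\|_2^2-\|Pg\|_2^2&=\mathbb E\,\mathrm{Var}(g(U_1)\mid U_0)\ge\mathbb E\,\mathrm{Var}(\tilde g(U_1)\mid U_0)\\
&\ge\bigl(1-q(1-\Gamma(\delta))^2\bigr)\mathrm{Var}\,\tilde g\ge\Gamma(\delta)^2y/16 .
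\end{align*}
Let $g_0(u)=u-\frac12$ and $y_n=\|P^ng_0\|_2^2$. As long as $y_n>0$, we obtain
\begin{equation}\label{wp}
y_{n+1}\le y_n\bigl(1-\Gamma(y_n/4)^2/16\bigr).
\end{equation}
Since $\Gamma$ is positive and nondecreasing, $y_n\to0$. The same holds for $y_n^*=\|P^{*n}g_0\|_2^2$. Finally
\begin{equation}\label{sy}
s_{n+m}=12\langle P^{*n}g_0,P^mg_0\rangle\le12\sqrt{y_n^*y_m},
\end{equation}
so $s_n\to0$. Theorem \ref{Tbeta} gives $\beta_n\to0$.
\end{proof}

\begin{theorem}\label{Tgeo}
For a doubly monotone copula, the limit $r=\lim\beta_n^{1/n}=\lim s_n^{1/n}$ exists, and
\begin{equation}\label{rates}
\gamma\le r\le\rho_1\le\frac{2\sqrt\gamma}{1+\gamma},\qquad
\beta_n\le K\Lambda(r^n),\qquad \rho_n\le2r^{n/2}.
\end{equation}
If $C$ is symmetric, then $r=\rho_1$. With or without symmetry, the following are equivalent:
\begin{enumerate}
\item the chain is geometrically ergodic;
\item the chain is $\rho$-mixing;
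\item $\rho_1<1$;
\item $C(u,u)<u$ for all $0<u<1$, $\lambda_L<1$ and $\lambda_U<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $C=\Pi$ is trivial. Otherwise $\gamma_1>0$ on $(0,1)$, by (\ref{elem}). Fix $u$ and let $h=(u-\mathbf 1_{[0,u]})/\sqrt{u(1-u)}$, a unit vector of $\mathcal K$. Then $\gamma_n(u)=\langle h,P^nh\rangle$. For $f,g\in\mathcal K$, Chebyshev's integral inequality on $[0,u]$ and on $[u,1]$ gives
$$\langle f,g\rangle\ge\langle f,h\rangle\langle h,g\rangle .$$
With $f=P^{*n}h$ and $g=P^mh$ this becomes
\begin{equation}\label{super}
\gamma_{n+m}(u)\ge\gamma_n(u)\gamma_m(u).
\end{equation}
By Fekete's lemma, $\gamma_n(u)^{1/n}$ converges to its supremum over $n$. By (\ref{elem}), the limit $r$ does not depend on $u$, and it is also the limit of $\varepsilon_n^{1/n}$ and $s_n^{1/n}$. Thus $\gamma_n(u)\le r^n$ for all $u$ and $n$. In particular $\gamma\le r$ and $\varepsilon_n\le\gamma_n(\frac12)\le r^n$.

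Theorem \ref{Tbeta} now gives $\varepsilon_n\le\beta_n\le K\Lambda(r^n)$, so $\beta_n^{1/n}\to r$. From $\gamma_n(u)\le\rho_1^n$ we get $r\le\rho_1$. Lemma \ref{Ldiag}, applied to $C$ and to $C_n$, gives the remaining inequalities in (\ref{rates}). If $P=P^*$, then (\ref{hoeff}) gives $\|P^nf\|_2^2=O(r^{2n})$ for each $f\in\mathcal K$. The spectral argument of Lemma \ref{Lcone} then yields $\rho_1\le r$.

Since $\gamma_1$ is continuous, condition 4 says that $\gamma<1$. So 1, 3 and 4 are equivalent by (\ref{rates}). Clearly 3 implies 2. Finally $\rho_n\ge\gamma^n$ by (\ref{super}), so 2 implies 4.
\end{proof}

\subsection{Subgeometric rates}
\begin{theorem}\label{Tpoly}
Let $C$ be doubly monotone.
\begin{enumerate}
\item Let $a_n>0$ be nonincreasing with $\sup a_n/a_{2n}<\infty$. Then $\beta_n=O(a_n)$ if and only if $s_n=O(a_n)$.
\item For each $p\ge0$, $\sum n^p\beta_n<\infty$ if and only if $\sum n^ps_n<\infty$.
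\end{enumerate}
\end{theorem}

The next lemma holds for any stationary chain on $I$ or $\mathbb R^d$, with invariant law $\pi$. Let $D_n(x)\in[0,2]$ be the total mass norm of $P^n(x,\cdot)-\pi$, and put $B_n=\|D_n\|_{L^2(\pi)}$. This sequence is nonincreasing, and $2\beta_n\le B_n$. Define $B_n^*$ in the same way from $P^*$.

\begin{lemma}\label{Lrec}
We have $2\beta_{2n}\le B_nB_n^*$ and
$$B_{m+n}\le\|P^mD_n-\pi(D_n)\|_2+2\sqrt{\beta_m}\,B_n .$$
In particular, a chain that is $\beta$-mixing and $\rho$-mixing is geometrically ergodic.
\end{lemma}

The last assertion is known (see \cite{LP}).

\medskip
\begin{proof}
Conditioning on the middle state, the lag $2n$ law minus $\pi\otimes\pi$ equals
$$\int(P^{*n}(x,\cdot)-\pi)\otimes(P^n(x,\cdot)-\pi)\,\pi(dx).$$
This gives the first bound. Next, let $\nu_x=P^m(x,\cdot)-\pi$. Then $P^{m+n}(x,\cdot)-\pi=\int(P^n(y,\cdot)-\pi)\nu_x(dy)$. Since $|\nu_x|=\nu_x+2\nu_x^-$, for almost all $x$,
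$$D_{m+n}(x)\le P^mD_n(x)-\pi(D_n)+2\int(1-c_m(x,y))^+D_n(y)\,\pi(dy),$$
where $c_m$ is taken with respect to $\pi\otimes\pi$. The kernel $(1-c_m)^+$ has Hilbert-Schmidt norm at most $\sqrt{\beta_m}$, which gives the second bound. It implies $B_{m+n}\le(\rho_m+2\sqrt{\beta_m})B_n$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tpoly}]
Since $s_n\le6\beta_n$, only the passage from $s_n$ to $\beta_n$ needs proof. If $\gamma_1(u)=1$ for some $u$, then $\inf s_n>0$ by (\ref{super}) and (\ref{elem}), and both claims are trivial. They are also trivial for $C=\Pi$. So we may assume $0<\varepsilon_n\le\beta_n\to0$.

For $0<\delta<1/2$, let $E$ be the orthogonal projection that replaces a function on each of $[0,\delta]$ and $[1-\delta,1]$ by its average there. It preserves $\mathcal K$. For $f\in\mathcal K$, the oscillation of $Ef$ is at most $\sqrt{2/\delta}\,\|f\|_2$. By (\ref{hoeff}) and Lemma \ref{Lcone}, the norm of $EP^nE$ on $L^2_0$ is at most $2\varepsilon_n/\delta$.

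If $0\le f\le2$, then $\|f-Ef\|_2\le\sqrt{2\delta}$, and the same holds for $P^nf$. Hence $\|P^nf-EP^nEf\|_2\le2\sqrt{2\delta}$. Taking $f=D_n$, Lemma \ref{Lrec} gives
$$B_{2n}\le\bigl(2\varepsilon_n/\delta+2\sqrt{\beta_n}\bigr)B_n+2\sqrt{2\delta}.$$
Fix $\eta>0$ and take $\delta=4\varepsilon_n/\eta$. For large $n$ we get $B_{2n}^2\le2\eta^2B_n^2+64\varepsilon_n/\eta$. The same holds for $B_n^*$. So $z_n=B_n^2+B_n^{*2}$ satisfies, for large $N$,
\begin{equation}\label{z}
z_N\le2\eta^2z_{\lfloor N/2\rfloor}+K\eta^{-1}s_{\lfloor N/2\rfloor},\qquad
\beta_N\le z_{\lfloor N/2\rfloor}.
\end{equation}
In case 1, $A=\sup_{N\ge2} a_{\lfloor N/2\rfloor}/a_N$ is finite. Choose $\eta$ with $2\eta^2A\le1/2$. Then $z_N/a_N$ is bounded, by induction. In case 2, let $Z_m=\sum_{N\le m}N^pz_N$. Summing (\ref{z}) gives $Z_m\le4\cdot3^p\eta^2Z_m+O(1)$, so $Z_m$ is bounded if $\eta$ is small. In both cases the second inequality of (\ref{z}) finishes the proof.
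\end{proof}

\begin{corollary}\label{Cdiag}
Let $C$ be doubly monotone, and let $a,b>0$. If $1-\gamma_1(u)\ge b\min(u,1-u)^a$ on $(0,1)$, then $\beta_n=O(n^{-1/(2a)})$. If $1-\gamma_1(u)\le bu^a$ near $0$, then $\liminf n^{1/a}\beta_n>0$.
\end{corollary}

\begin{proof}
In the first case, (\ref{wp}) gives $y_{n+1}\le y_n(1-b'y_n^{2a})$ for some $b'>0$. Hence $y_{n+1}^{-2a}\ge y_n^{-2a}+2ab'$, and likewise for $y_n^*$. Now use (\ref{sy}) and Theorem \ref{Tpoly}. In the second case, take $u=n^{-1/a}$ in $\beta_n\ge u(1-u)\gamma_1(u)^n$, which follows from (\ref{elem}) and (\ref{super}).
\end{proof}

The third example of Section \ref{Sapp} shows that the exponent $1/(2a)$ cannot be improved.

\section{Mixing of chains on $\mathbb R^d$}
Let $(X_n)$ be a stationary chain on $\mathbb R^d$ with forward and backward kernels $P$ and $P^*$. We assume that its invariant law satisfies
\begin{equation}\label{pi}
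\pi(dx)=e^{-V(x)}dx,\qquad V\in C^1(\mathbb R^d),\qquad
\int(|x|^2+|\nabla V|^2)\,d\pi<\infty .
\end{equation}
Let $\mathcal W$ be the Wasserstein distance of order $1$ for the Euclidean norm. A kernel is \emph{$\kappa$-contractive} if $\mathcal W(P(x,\cdot),P(x',\cdot))\le\kappa|x-x'|$ for all $x,x'$.

\begin{theorem}\label{Td}
Assume (\ref{pi}).
\begin{enumerate}
\item Suppose that $P$ and $P^*$ are stochastically monotone for the coordinatewise order, and that $\mathrm{cov}(f(X_0),g(X_n))\to0$ for all $f,g\in L^2(\pi)$. Then the chain is $\beta$-mixing.
\item Suppose that $P$ and $P^*$ are $\kappa$-contractive, with $0<\kappa<1$. Then the chain is geometrically ergodic. If moreover $\int e^{a(|x|+|\nabla V|)}d\pi<\infty$ for some $a>0$, then
$$\beta_n\le K_\pi\,\kappa^n\log(e/\kappa^n),$$
with a constant that depends only on $\pi$.
\end{enumerate}
\end{theorem}

For a reversible chain, the conditions on $P^*$ are those on $P$. On $\mathbb R^{2d}$, put $H(x,y)=V(x)+V(y)$ and $p=e^{-H}$. The next lemma is a quantitative version of Allard's argument.

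\begin{lemma}\label{Ld}
Let $\mu$ be a law on $\mathbb R^{2d}$ with both marginals $\pi$. Put $\nu=\mu-\pi\otimes\pi$ and $\beta=|\nu|(\mathbb R^{2d})/2$. Suppose that for $1\le i\le2d$ and all $\varphi\in C_c^\infty(\mathbb R^{2d})$,
\begin{equation}\label{stein}
\Bigl|\int(\partial_i\varphi-\varphi\,\partial_iH)\,d\mu\Bigr|\le\eta\|\nabla\varphi\|_\infty .
\end{equation}
Then for every $\ell>0$,
$$\beta\le K_d\Bigl(\frac{\mathcal W(\mu,\pi\otimes\pi)}{\ell}+\ell\int|\nabla H|\,d|\nu|\Bigr)
+\int_0^\infty\min\Bigl(|\{p>t\}|,\frac{K_d\,\eta}t\Bigr)dt .$$
\end{lemma}

\begin{proof}
The integral in (\ref{stein}) vanishes for $\pi\otimes\pi$, so (\ref{stein}) holds for $\nu$. By the Hahn-Banach and Riesz theorems, there are signed measures $J_{ij}$ of mass norm at most $\eta$ such that, as distributions,
$$\partial_i\nu=\sum_j\partial_jJ_{ij}-(\partial_iH)\nu .$$
Let $G$ be the convolution kernel of $(1-\ell^2\Delta)^{-1}$. It is a probability density with $\|\nabla G\|_1=K_d/\ell$. From $\nu=G*\nu-\ell^2\Delta G*\nu$ we get
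$$\nu=g-\sum_{i,j}\ell^2\partial_i\partial_jG*J_{ij},\qquad
g=G*\nu+\ell^2\sum_i\partial_iG*\bigl((\partial_iH)\nu\bigr).$$
Since $\|G*\nu\|_1\le\|\nabla G\|_1\mathcal W(\mu,\pi\otimes\pi)$, the norm $\|g\|_1$ is bounded by the first term in the statement.

The symbols $\ell^2\xi_i\xi_j/(1+\ell^2|\xi|^2)$ satisfy (F1) uniformly in $\ell$. Let $h$ be the Lebesgue density of the absolutely continuous part of $\mu$, and put $F=h-p-g$. Mollify the identity for $\nu$, apply (F1), and pass to the limit by (F2) and Fatou's lemma. This gives $|\{|F|>t\}|\le K_d\eta/t$. Finally,
$$\beta=\int(p-h)^+\le\|g\|_1+\int\min(p,|F|),$$
and the last integral is bounded by integrating over level sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Td}]
Let $\mu_n$ be the law of $(X_0,X_n)$. For $i\le d$, the integral in (\ref{stein}) equals
$$\lim_{t\downarrow0}\frac1t\iint\varphi(x,y)\bigl[P^n(x-te_i,dy)-P^n(x,dy)\bigr]e^{-V(x)}dx .$$
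Let $\chi\ge0$ be smooth and compactly supported, with $\chi(x)=1$ whenever $\varphi(x,\cdot)\not\equiv0$. The absolute value of this limit is at most $\|\nabla\varphi\|_\infty$ times
\begin{equation}\label{slope}
\limsup_{t\downarrow0}\frac1t\int\mathcal W\bigl(P^n(x-te_i,\cdot),P^n(x,\cdot)\bigr)\chi(x)e^{-V(x)}dx .
\end{equation}
The indices $i>d$ are treated in the same way with $P^*$.

In case 1, let $S(y)=y_1+\dots+y_d$ and $m=P^nS$. An ordered coupling, which exists by Strassen's theorem, bounds the distance in (\ref{slope}) by $m(x)-m(x-te_i)$. So (\ref{slope}) is at most $-\int m\,\partial_i(\chi e^{-V})dx$. Let $\chi$ increase to $1$ with $\|\nabla\chi\|_\infty\to0$. The bound tends to $\mathbb E[\partial_iV(X_0)S(X_n)]$. This is a covariance, because $\int\partial_iV\,d\pi=0$. Hence (\ref{stein}) holds with some $\eta_n\to0$. Moreover $\mu_n\to\pi\otimes\pi$ weakly, and also in $\mathcal W$, since the marginals are fixed.

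In case 2, taking $\chi\le1$ gives (\ref{stein}) with $\eta_n=\kappa^n$. Also
$$\mathcal W(\mu_n,\pi\otimes\pi)\le\kappa^n\iint|x-x'|\,\pi(dx)\pi(dx').$$

In both cases the last integral in Lemma \ref{Ld} tends to $0$ by dominated convergence, because $\int_0^\infty|\{p>t\}|dt=1$. So $\limsup\beta_n\le K_\pi\ell$ for every $\ell$, and $\beta_n\to0$.

It remains to get the rates in case 2. The operator $P^*P$ multiplies Lipschitz constants by at most $\kappa^2$, and $\pi$ has finite variance. So $\|(P^*P)^nf\|_2=O(\kappa^{2n})$ for centered Lipschitz $f$. The spectral argument of Lemma \ref{Lcone} gives $\rho_1\le\kappa$, as in \cite{Ol}. Lemma \ref{Lrec} then gives geometric ergodicity.

Now assume the exponential moment, and write $\eta=\kappa^n$. The function $e^{a|\nabla H|/2}$ has bounded integral over all laws with marginals $\pi$. So for $T=K_\pi\log(e/\eta)$, with $K_\pi$ large,
$$\int|\nabla H|\,d|\nu|\le2T\beta_n+K_\pi\eta .$$
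With $\ell=1/(4K_dT)$, the first term in Lemma \ref{Ld} is at most $\beta_n/2+K_\pi\eta\log(e/\eta)$.

For the second term, use $|\{p>t\}|\le K_dR^{2d}+t^{-1}(\pi\otimes\pi)(|z|>R)$. A choice of $R$ of order $\log(e/t)$ gives $|\{p>t\}|\le K_\pi\log^{2d}(e/t)$ for $t\le1$. Since $\nabla p\in L^1$, Sobolev's inequality gives $|\{p>t\}|\le K_\pi t^{-2d/(2d-1)}$. Hence the ranges $t<\eta^2$ and $t>\eta^{1-2d}$ contribute at most $K_\pi\eta$. The remaining range contributes at most $K_d\eta\log(1/\eta)$. Absorbing $\beta_n/2$ completes the proof.
\end{proof}

\section{On mixtures and families of copulas}
\subsection{Convex combinations}
Longla (2013) \cite{L} treats nonsymmetric mixtures that have a $\rho$-mixing component and an absolutely regular one. For a doubly monotone component, geometric ergodicity supplies both properties.

\begin{corollary}
Let $C=\sum_{k=1}^ma_kC^{(k)}$ be a convex combination of copulas with positive weights.
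\begin{enumerate}
\item If $C^{(1)}$ is doubly monotone and generates a geometrically ergodic chain, then $C$ generates a geometrically ergodic and $\rho$-mixing chain. The other components are arbitrary.
\item If all components are doubly monotone, then $C$ generates a geometrically ergodic chain if and only if
$$\inf_{0<u<1}\ \max_k\frac{u-C^{(k)}(u,u)}{u(1-u)}>0 .$$
\end{enumerate}
\end{corollary}

\begin{proof}
In part 1, Theorem \ref{Tgeo} gives $\rho_1(C)\le1-a_1(1-\rho_1(C^{(1)}))<1$. So the chain is $\rho$-mixing, hence ergodic and aperiodic. Its $n$-step law dominates $a_1^n$ times that of $C^{(1)}$, so $\beta_n(C)<1$ for large $n$. An ergodic aperiodic stationary chain with some $\beta_n<1$ is $\beta$-mixing (Bradley (2005) \cite[Theorem 3.4]{Br}). Now apply Lemma \ref{Lrec}. Part 2 follows from Theorem \ref{Tgeo}, since $1-\gamma_1(u)=(u-C(u,u))/(u(1-u))$ is affine in $C$.
\end{proof}

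\subsection{Applications}\label{Sapp}
\begin{enumerate}
\item \emph{Extreme value copulas.} These are doubly monotone, by Garralda Guillem (2000) \cite{GG}, and $C(u,u)=u^{2-\lambda}$ with $\lambda=\lambda_U$. Since $u^{1-\lambda}\le\lambda+(1-\lambda)u$, we have $\gamma=\lambda$. Thus every extreme value copula other than $M$ generates a geometrically ergodic chain, and
$$\lambda\le r\le\rho_1\le\frac{2\sqrt\lambda}{1+\lambda}.$$
This includes the asymmetric ones and those with a singular part.

\item \emph{Archimedean copulas.} Let $C(u,v)=\psi(\psi^{-1}(u)+\psi^{-1}(v))$, where $-\psi'$ is positive and log-convex on $(0,\infty)$. Every completely monotone generator qualifies. Then $C_{,1}(\psi(x),\psi(y))=\psi'(x+y)/\psi'(x)$ is nondecreasing in $x$, so $C$ is doubly monotone. Since $\psi(2x)<\psi(x)$, the chain is always $\beta$-mixing. It is geometrically ergodic if and only if
$$\limsup_{x\to\infty}\frac{\psi(2x)}{\psi(x)}<1\qquad\text{and}\qquad
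\liminf_{x\to0}\frac{1-\psi(2x)}{1-\psi(x)}>1 .$$
On this class, the smoothness and regular variation assumptions of Beare (2012) \cite{B12} are thus replaced by an exact condition.

\item \emph{An Archimedean family with long memory.} Take the completely monotone generator $\psi(x)=(\log(e+x))^{-1/\theta}$, $\theta>0$. We claim that $\beta_n$ has exact order $n^{-1/(2\theta)}$. Here $\lambda_U=0$, and $1-\gamma_1(u)\sim\theta^{-1}u^\theta\log2$ as $u\to0$. So Corollary \ref{Cdiag} gives the upper bound.

For the lower bound, let $u\le v\le\delta$. Then $C(u,v)\ge(u^{-\theta}+e^{v^{-\theta}-u^{-\theta}})^{-1/\theta}$, and therefore
$$(M-C)(u,v)\le\theta^{-1}\delta^{1+\theta}\exp\bigl(-\theta\delta^{-1-\theta}|u-v|\bigr).$$
Let $f$ be the centered version of $\min(u/\delta,1)$. Then $\|f\|_2^2\ge\delta/12$, and (\ref{hoeff}) gives $\|f\|_2^2-\langle f,Pf\rangle\le2\theta^{-2}\delta^{1+2\theta}$. As $P=P^*$, Jensen's inequality for the spectral measure yields, for small $\delta$,
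$$\beta_n\ge\varepsilon_{2n}\ge\langle f,P^{2n}f\rangle\ge\frac\delta{12}\bigl(1-24\theta^{-2}\delta^{2\theta}\bigr)^{2n}.$$
The choice $\delta=n^{-1/(2\theta)}$ proves the claim. By Theorem \ref{Tpoly}, the autocorrelations $s_n$ are summable if and only if $\theta<1/2$.

\item \emph{The slice sampler.} Let $f$ be any probability density on $\mathbb R^d$. The sampler draws $T_n$ uniformly from $(0,f(X_n))$, and then $X_{n+1}$ uniformly from $\{f>T_n\}$. The chain $(T_n)$ is reversible. It is also monotone, since given $T_n=t$ the probability that $f(X_{n+1})>s$ is $|\{f>\max(s,t)\}|/|\{f>t\}|$. Roberts and Rosenthal (1999) \cite{RR99} used this monotonicity to obtain sufficient conditions for geometric ergodicity.

The coefficient $\beta_{n+1}$ of either of the chains $(X_n)$ and $(T_n)$ is at most the coefficient $\beta_n$ of the other. Also $\mathbb P(T_0\le t<T_1)=t\int(1-t/f)^+dx$. So by Theorem \ref{Tgeo}, the sampler is geometrically ergodic if and only if
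$$\inf_{0<t<\|f\|_\infty}\frac{t\int(1-t/f)^+dx}{\int\min(f,t)\,dx\ \int(f-t)^+dx}>0 .$$
\end{enumerate}

\end{document}
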